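\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\Pref}{\PP_{\mathrm{ref}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Two Passes Are Optimal for Factoring a Moment Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much memory and how many passes it takes to factor a tensor $\T=\sum_l X_l\otimes X_l\otimes X_l$ directly from the samples $X_l\in\R^n$. We assume only that $\T=\sigma u^{\otimes3}+\E$ with $\|\E\|\le\eps\sigma$ in spectral norm. \\
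{\em (a) Upper bound:} two passes and $O((\eps n)^3)$ words of memory suffice to find $u$ when $\eps\ge n^{-1/2}$. {\em (b) Lower bound:} when $\eps\ge n^{-1/100}$, every algorithm needs passes $\times$ memory $=\widetilde\Omega((\eps n)^3)$, even with unlimited computation and i.i.d.\ samples. \\
For every order $d\ge3$ the answer is $\widetilde\Theta(n^d\eps^{2d/(d-1)})$, and this is also the cost of estimating $\|\T\|$ within a factor $1/\eps$. In this range of $\eps$, iterating over the data saves nothing for tensors, whereas for matrices it makes the cost nearly linear.
\end{abstract}

\section{Introduction}

The method of moments estimates a latent variable model by factoring a tensor built from samples \cite{AGHKT}. A third-order moment tensor has $n^3$ entries while its factors have only $O(n)$, so one would like to find the factors without forming the tensor.

Bhojanapalli and Sanghavi \cite{BS} proposed to do this with two passes and about $n^{1.5}$ well-chosen entries. Their guarantees, like those of later sketching methods \cite{WTSA}, involve quantities that can be far larger than the spectral norm of the noise. For example, their factorization error has a term proportional to $\|\E\|_F$, which can be as large as $n\|\E\|$. With the whole tensor in hand, only $\|\E\|$ matters.

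This leaves two questions. How much spectral noise can two passes tolerate with a given memory? And would more passes do better? For matrices they do much better: the power method tolerates $\|\E\|\le\sigma/4$ with $O(\log n)$ passes and $O(n)$ words. \\

\noindent{\bf Our contributions:} We find the cost of tolerating spectral noise, and show that two passes already attain it.
\begin{itemize}
\item {\it Two-pass factorization:} A simple algorithm with $O((\eps n)^3)$ words tolerates any noise with $\|\E\|\le\eps\sigma$, for $\eps\ge n^{-1/2}$. At the budget $n^{1.5}$ of \cite{BS}, it tolerates $\|\E\|\approx\sigma/\sqrt n$ with no condition on $\|\E\|_F$ or on the entries of $\E$.

\item {\it A matching lower bound for any number of passes:} This is our main result. For every order $d\ge3$ and all $\eps\ge n^{-1/100}$, an algorithm with $P$ passes and $S$ bits needs $PS\ge n^d\eps^{2d/(d-1)}/\mathrm{polylog}(n)$. Below this budget it cannot even detect that a factor is present. The exponents of both $n$ and $\eps$ are optimal. For symmetric third-order tensors, the best multi-pass bound we know in the literature is of order $\eps^2n$ \cite{DH}, against our $\eps^3n^3$.
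\end{itemize}

Section~\ref{sec:back} reviews earlier work and fixes the model. Section~\ref{sec:upper} gives the algorithm. Section~\ref{sec:lower} states the lower bound and explains the ideas behind it. All proofs are in the appendices.

\section{Background}\label{sec:back}

\noindent{\bf Sampling and Sketching:} Entrywise sampling \cite{NDT,BS} and linear sketches \cite{WTSA} approximate a tensor with an error governed by its Frobenius norm or by row norms of the data. For matrices, Li and Woodruff \cite{LW} showed that a non-adaptive linear sketch estimating the operator norm within a factor $1/\eps$ needs dimension $\Omega(\eps^4n^2)$, which a two-sided random projection \cite{AN} attains. Our algorithm is the tensor version of that projection. \\

\noindent{\bf Memory Lower Bounds:} The closest work is that of Dudeja and Hsu \cite{DH}, whose model and reduction to communication we use. They bound the product of sample size, passes and memory for tensor PCA and non-Gaussian component analysis. At the sample size where the noise has relative spectral norm $\eps$, their bounds on $PS$ are of order $\eps^2n^{\lceil(d-1)/2\rceil}$ for symmetric tensors and $\eps^2n^{d-1}$ for asymmetric ones. Nearly quadratic memory bounds for related testing problems were recently proved for a single pass \cite{MS}. \\

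\noindent{\bf Adaptive Sensing:} Kacham and Woodruff \cite{KW} showed that recovering a rank-one matrix with $n^{2-\Omega(1)}$ linear measurements per round takes $\Omega(\log n/\log\log n)$ rounds, and noted that their method extends to tensors. It allows the information to multiply in each round, so it applies only to a logarithmic number of rounds. \\

\noindent{\bf Borrowed Techniques:} The trace bound in Lemma~\ref{lem:reduce} follows the Fisher information argument of Barnes, Han and \"Ozg\"ur \cite{BHO}. Posterior replicas and auxiliary Gaussian channels are standard in the study of spiked models \cite{BM}. Lemma~\ref{lem:pin} is a version of the pinning lemma \cite{Mon,Eld}. To our knowledge, the new ingredients are Lemma~\ref{lem:replica}, which lets the auxiliary channel be chosen after the algorithm has run, and the multiscale induction built on it. \\

\noindent{\bf Model:} The input is a stream of samples $(s_l,X_l)\in\{\pm1\}\times\R^n$, $l\le p$, and $\T=\sum_ls_lX_l^{\otimes d}$. For odd $d$ the signs are unnecessary, since $sX^{\otimes d}=(sX)^{\otimes d}$. A {\em $(P,S)$-algorithm} reads the stream $P$ times and keeps a state of $S$ bits. Each update is an arbitrary function of the state, the current sample, the time, a free random string, and the states at the ends of all earlier passes. The output is an arbitrary function of the random string and the end-of-pass states. \\

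\noindent{\bf Notation:} The order $d\ge3$ is fixed and $n$ is large. Constants $c,C>0$ depend only on $d$ and may change between lines. Logarithms are natural. The spectral norm $\|\T\|$ is the maximum of $\T(v_1,\dots,v_d)$ over unit vectors. We write $\|v\|_A^2=v^TAv$.

For $x\in\R^n$, let $\theta_j(x)=(\prod_{i\in I}x_i)_{I\subset[n],|I|=j}$. We write $\theta=\theta_d\in\R^N$, where $N=\binom nd$. The associated symmetric multilinear map is $\theta(y_1,\dots,y_d)=\Psi(y_1\otimes\dots\otimes y_d)$. Here $\Psi$ averages the $d!$ entries belonging to each set $I$, so $\|\Psi\|\le1$.

\section{Two-pass Factorization under Spectral Noise}\label{sec:upper}

The algorithm compresses $\T$ to a small core, factors the core, and lifts the factor with one more pass. Let $k=\lceil C_0(n\eps^{2/(d-1)}+1)\rceil$ for a large constant $C_0$. We assume $k\le n$, since otherwise we can afford to store $\T$. \\

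\noindent{\bf Algorithm:} \{{\it Input:} the samples and $\eps$; {\it Output:} a unit vector $\widehat u$.\}
\begin{itemize}
\item Draw $G_1,\dots,G_d\in\R^{n\times k}$ with i.i.d.\ $\mathcal N(0,1/k)$ entries.
\item In the first pass, accumulate the core $\mathcal C=\sum_ls_l\,(G_1^TX_l)\otimes\dots\otimes(G_d^TX_l)$.
\item Find unit vectors $a_1,\dots,a_d\in\R^k$ maximizing $\mathcal C(a_1,\dots,a_d)$.
\item In the second pass, accumulate $v=\T(\,\cdot\,,G_2a_2,\dots,G_da_d)$. Return $\widehat u=v/\|v\|$.
\end{itemize}

\begin{theorem}\label{thm:upper}
Each of the following holds with probability at least $0.9$.
\begin{itemize}
\item[(a)] If $\T=\sigma u^{\otimes d}+\E$ with $\|u\|=1$, $\sigma>0$ and $\|\E\|\le\eps\sigma$, then $|\ip{\widehat u}{u}|\ge0.99$.
\item[(b)] For an arbitrary $\T$, we have $c\|\T\|\le\|\mathcal C\|\le\|\T\|/\eps$.
\end{itemize}
\end{theorem}

\noindent{\bf Computation and memory:} The algorithm stores $O(k^d+nk)$ numbers, including the matrices $G_j$. For polynomially many samples with polynomially bounded integer entries, $O(\log n)$ bits per number are enough. The maximization can be done to the accuracy we need by searching a net, in time $e^{O(k)}$. The theorem is thus about memory and passes, and we do not claim polynomial running time.

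\section{A Lower Bound for Any Number of Passes}\label{sec:lower}

\noindent{\bf Hard samples:} Take sufficiently large constants $C$ and set
\begin{equation}\label{eq:par}
b=C/\eps^2,\qquad \beta=b/n^{d-1},\qquad p=n^{C},\qquad \eta=\sqrt{\beta/p}.
\end{equation}
In the {\em null} stream, the samples $(s,X)$ are i.i.d.\ uniform on $\{\pm1\}^{n+1}$. In the {\em planted} stream, we first draw $x\sim\mathcal N(0,I_n)$ and put $u=x/\|x\|$. The samples are then i.i.d.\ with density
\[
1+\eta\,s\,\ip{\theta(x)}{\theta(X)}
\]
with respect to the uniform law. In the rare case $\|x\|^2>2n$, we use null samples instead.

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $n^{-1/100}\le\eps\le1/2$. Consider any $(P,S)$-algorithm with
\[
PS\le n^d\,\eps^{2d/(d-1)}/(\log n)^C .
\]
\begin{itemize}
\item[(a)] With probability $1-o(1)$, the planted stream has $\T=\sigma u^{\otimes d}+\E$ with $\|\E\|\le\eps\sigma$, and yet a unit vector $\widehat u$ returned by the algorithm has $|\ip{\widehat u}{u}|\le n^{-0.3}$.
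\item[(b)] There is a number $\nu$ such that, with probability $1-o(1)$, the null stream has $\|\T\|\le\nu$ and the planted stream has $\|\T\|>\nu/\eps$. Yet the outputs of the algorithm on the two streams are within $o(1)$ in total variation.
\end{itemize}
\end{theorem}

Together with Theorem~\ref{thm:upper}, this gives the following.

\begin{corollary}
Let $d\ge3$ and $n^{-1/100}\le\eps\le c$. The least value of $PS$ that suffices to recover the factor under noise $\|\E\|\le\eps\sigma$ is $\widetilde\Theta(n^d\eps^{2d/(d-1)})$, and two passes attain it. The least value that suffices to estimate $\|\T\|$ within a factor $1/\eps$ is the same, and one pass attains it.
\end{corollary}

\noindent{\bf Remarks:}\\

\noindent{\bf 1.} The Frobenius terms in sampling and sketching guarantees cannot be replaced by spectral ones. For constant $\eps$, any method that works from the samples in polylogarithmically many passes needs nearly as much memory as the whole tensor. \\

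\noindent{\bf 2.} A linear functional of $\T$, to $O(\log n)$ bits, costs one pass with $O(\log n)$ bits of state, and earlier answers are free in our model. For $d=3$, any algorithm therefore needs $\widetilde\Omega(\eps^3n^3)$ adaptively chosen entries or measurements of this precision. Likewise, a method built on products $\T(\cdot,v,w)$, such as power iteration or alternating least squares, needs $\widetilde\Omega(\eps^3n^2)$ of them. \\

\noindent{\bf 3.} The theorem is also a tight memory--sample tradeoff. In the planted model, $b$ is the ratio of $p$ to the sample size at which signal and noise have comparable norms. Oversampling by a factor $b$ reduces the memory to $n^d/b^{d/(d-1)}$ and no further. \\

\noindent{\bf 4.} Some restriction on $\eps$ is necessary. For $d=3$ and $\eps\le c/\sqrt n$, one can contract $\T$ with a random vector and run the matrix power method, at cost $\widetilde O(n)$. We have not optimized the exponent $1/100$, and the intermediate range remains open. Our hard stream has polynomially many weak samples. We do not prove the bound for streams that list each entry of $\T$ exactly once.

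\subsection{Discussion}

On weak samples, a streaming algorithm behaves like an adaptive linear measurement of $\theta(x)$. Its precision matrix $A$ satisfies $\|A\|\le2\beta$, and $\tr A$ is of order at most $\beta PS$. The information it gains is about $\|\theta(x)\|_A^2$, which we call its {\em energy}. If $A$ were independent of $x$, the energy would be about $\tr A$. We must show that the algorithm cannot steer $A$ towards $x$.

Take $d=3$, and let $V$ bound the energy. A unit vector whose squared inner product with $x$ is $\ell$ can be improved by power iteration once $\ell\gg\eps^2n$. Counting information only gives $\ell=O(V)$, and so it loses control at $V\approx\eps^2n$. The optimal bound requires $V\approx\eps n$. In that regime the algorithm holds far more information than a good starting point contains, and we must show that this information is of the wrong kind.

We measure useful information by the divergence $F(\Gamma)$ that the transcript creates on a noisy copy $h=\Gamma^{1/2}x+g$ of $x$. Weak copies see only low-degree information. An isotropic copy is not enough, because the algorithm can concentrate on a few directions. We therefore let $\Gamma$ follow the directions that were measured, and then shrink it one scale at a time.

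The difficulty is that this $\Gamma$ is known only at the end of the run, which breaks the usual chain rule. We draw $n^{1.4}$ replicas of $x$ from the posterior and let them share the $\widetilde O(n^2)$ bits that describe $\Gamma$. This works as long as the replicas barely interact. We maintain that property by induction over short intervals of the run.

\begin{thebibliography}{99}\small
\bibitem{AGHKT} A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. JMLR, 2014.
\bibitem{AN} A. Andoni, H. Nguyen. Eigenvalues of a matrix in the streaming model. SODA, 2013.
\bibitem{BM} J. Barbier, N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. Probab. Theory Relat. Fields, 2019.
\bibitem{BHO} L. Barnes, Y. Han, A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
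\bibitem{BS} S. Bhojanapalli, S. Sanghavi. A new sampling technique for tensors. arXiv:1502.05023, 2015.
\bibitem{Bor} C. Borell. Positivity improving operators and hypercontractivity. Math. Z., 1982.
\bibitem{DH} R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. Ann. Statist., 2024. arXiv:2204.07526.
\bibitem{Eld} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields, 2020.
\bibitem{Jan} S. Janson. {\em Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KW} P. Kacham, D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
\bibitem{LW} Y. Li, D. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. APPROX/RANDOM, 2016.
\bibitem{LS} R. Liptser, A. Shiryaev. {\em Statistics of Random Processes I}. Springer, 2001.
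\bibitem{MS} Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
\bibitem{Mon} A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.
\bibitem{NDT} N. Nguyen, P. Drineas, T. Tran. Tensor sparsification via a bound on the spectral norm of random tensors. Inf. Inference, 2015.
\bibitem{Tro} J. Tropp. Second-order matrix concentration inequalities. Appl. Comput. Harmon. Anal., 2018.
\bibitem{WTSA} Y. Wang, H.-Y. Tung, A. Smola, A. Anandkumar. Fast and guaranteed tensor decomposition via sketching. arXiv:1506.04448, 2015.
\end{thebibliography}

\appendix

\section{Probabilistic tools}

We use the following standard facts.

\begin{lemma}[Hypercontractivity \cite{Jan}]\label{lem:hc}
If $f$ is a polynomial of degree at most $j$ in a Gaussian vector and $q\ge2$, then $\|f\|_q\le q^{j/2}\|f\|_2$. Hence, for $j\ge1$, we have $|f|\le(e^2q)^{j/2}\|f\|_2$ outside probability $e^{-q}$.
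\end{lemma}

\begin{lemma}[Reverse hypercontractivity \cite{Bor}]\label{lem:rhc}
Let $g,g'$ be standard Gaussian vectors with coordinatewise correlation $\varsigma\ge0$, and let $0<q\le1-\varsigma$. For $f_1,f_2\ge0$, we have $\Ex f_1(g)f_2(g')\ge\|f_1\|_q\|f_2\|_q$.
\end{lemma}

\begin{lemma}[Matrix Khintchine inequality, see \cite{Tro}]\label{lem:nck}
Let $Y_i$ be matrices with at most $m$ rows and columns, with $\sum Y_i^TY_i\preceq I$ and $\sum Y_iY_i^T\preceq I$. For a standard Gaussian vector $g$ and an integer $q\ge1$, we have $\Ex\|\sum g_iY_i\|^{2q}\le2m(2q)^q$.
\end{lemma}

\begin{lemma}[Filtering equation \cite{LS,Eld}]\label{lem:filter}
Let $x$ be a bounded random vector and $h_s=s\Gamma^{1/2}x+W_s$, where $W$ is an independent Brownian motion. For bounded $f$, the martingale $\Ex[f(x)\mid h_s]$ has differential $\Cov(f(x),x\mid h_s)\,\Gamma^{1/2}d\widetilde W_s$, where $\widetilde W$ is a Brownian motion.
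\end{lemma}

\section{Proofs of Section~\ref{sec:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Outside probability $Ce^{-ck}$, each $G_j$ has norm at most $3\sqrt{n/k}$, and each $G_j^T$ preserves the length of a given vector within a factor $1\pm1/(200d)$. Put $L=(9n/k)^{(d-1)/2}$.

Fix a tensor $\E$ and unit vectors $a_j$. Given $G_2,\dots,G_d$ obeying the norm bound, the number $\E(G_1a_1,\dots,G_da_d)$ is a centered Gaussian of variance at most $L^2\|\E\|^2/k$. Take a union bound over $1/(2d)$-nets, which contain $e^{Ck}$ tuples. Outside probability $e^{-k}$, the core of $\E$ has norm at most $CL\|\E\|$. For large $C_0$, both $L$ and $CL$ are at most $1/(100\eps)$. Taking $\E=\T$ gives the upper bound in (b).

(a) We have $\|\mathcal C\|\ge0.98\sigma$, so the maximizers satisfy $\prod_j\ip{G_ja_j}{u}\ge0.97$. Since $|\ip{G_1a_1}{u}|\le1.01$, the product over $j\ge2$ has absolute value at least $0.96$. So $v$ is a multiple of $u$ of length at least $0.96\sigma$, plus an error of length at most $L\|\E\|\le0.01\sigma$.

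(b) Let $\T(v_1,\dots,v_d)=\|\T\|$ and take $a_j=G_j^Tv_j/\|G_j^Tv_j\|$. Given $G_j^Tv_j$, the vector $G_ja_j$ is $\|G_j^Tv_j\|v_j$ plus a centered Gaussian vector. For $\delta\le1/2$, a Gaussian variable with mean $m$ has absolute value below $\delta|m|$ with probability at most $\delta$. Replace $v_j$ by $G_ja_j$ one argument at a time, with $\delta=1/(50d)$. This gives $|\mathcal C(a_1,\dots,a_d)|\ge(\delta/2)^d\|\T\|$ with probability at least $0.95$.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

Throughout, $1\le b\le n^{1/45}$, which follows from $\eps\ge n^{-1/100}$.

\subsection{From streams to linear experiments}

A {\em linear experiment} consists of a law $\PP_0$ on finite-valued messages $\omega_1,\dots,\omega_R$, with $R\le n^C$, together with vectors $\delta_r\in\R^N$. Write $\Pi_t=(\omega_1,\dots,\omega_t)$. We require that $\delta_r$ is a function of $\Pi_r$, that $\Ex_0[\delta_r\mid\Pi_{r-1}]=0$, and that $R\max\|\delta_r\|^3\le n^{-10d}$. For $\|v\|\le n^{2d}$ define
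\[
\PP_v(\Pi_t)=\PP_0(\Pi_t)\prod_{r\le t}(1+\ip{v}{\delta_r}),\qquad
A_t=\sum_{r\le t}\Ex_0[\delta_r\delta_r^T\mid\Pi_{r-1}],\qquad
\widehat A_t=\sum_{r\le t}\delta_r\delta_r^T .
\]
Let $\PP$ be the joint law in which $x\sim\mathcal N(0,I_n)$ and $\Pi_R\sim\PP_{\theta(x)}$, except that $\Pi_R\sim\PP_0$ when $\|x\|^2>2n$.

\begin{lemma}\label{lem:reduce}
For every deterministic $(P,S)$-algorithm with $PS\le n^d$, there is a linear experiment with the following properties. The output is a function of a transcript $\Pi_R$, whose law on the null stream is $\PP_0$. On the planted stream, the law of $(x,\Pi_R)$ is within $o(1)$ of $\PP$ in total variation. Moreover,
\[
\PP\big(\|A_R\|\le2\beta,\ \|\widehat A_R\|\le2\beta\big)=1-o(1),\qquad \Ex_\PP\tr A_R\le C\beta PS .
\]
\end{lemma}

\begin{proof}
Cut the stream into batches of $B=n^{2d}$ samples. The messages are the states at the ends of the batches, over all passes. So $R=Pp/B$ and $R\eta^2\le1$. In this proof, $O^*$ hides a power of $n$ that does not depend on the exponent of $p$ in \eqref{eq:par}. We can therefore make $O^*(\eta)$ smaller than any given inverse power of $n$.

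Given $\Pi_r$, the consistent inputs form a product over the batches. Let $m_{j,r}(f)$ be the uniform average of $f$ over the consistent values of batch $j$. Step $r$ changes this average only for the batch that it reads.

For a batch, put $\psi=\eta\sum_ls_l\theta(X_l)$. Under the null, $\psi$ has mean $0$ and covariance $\eta^2BI$. For $\|x\|^2\le2n$, the likelihood ratio of the batch is $L_x=1+\ip{\theta(x)}{\psi}+O^*(\eta^2)$. If step $r$ reads batch $j$, the conditional likelihood ratio of $\omega_r$ is
\[
\frac{m_{j,r}(L_x)}{m_{j,r-1}(L_x)}=1+\ip{\theta(x)}{\delta_r}+O^*(\eta^2),\qquad
\delta_r:=m_{j,r}(\psi)-m_{j,r-1}(\psi)=O^*(\eta).
\]
These $\delta_r$ define a linear experiment. The divergence of the true transcript law from $\PP_{\theta(x)}$ is $R\cdot O^*(\eta^4)=o(1)$.

Under $\PP_0$, the three processes
\[
\widehat A_r-A_r,\qquad \sum_jm_{j,r}(\psi)m_{j,r}(\psi)^T-A_r,\qquad \sum_jm_{j,r}(\psi\psi^T)-\beta I
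\]
are martingales that start at $0$ and have increments $O^*(\eta^2)$. Under $\PP_{\theta(x)}$, each increment has conditional mean $O^*(\eta^3)$. So their final values have expected Frobenius norm $O^*(R\eta^3+\sqrt R\eta^2)=O^*(\eta)$. Since $m(\psi)m(\psi)^T\preceq m(\psi\psi^T)$, the two norm bounds follow. We also get
\begin{equation}\label{eq:trace}
\Ex_\PP\tr A_R=\sum_j\Ex_\PP\|m_{j,R}(\psi)\|^2+O^*(\eta).
\end{equation}

Let $e^{-z_j}$ be the fraction of values of batch $j$ that are consistent with $\Pi_R$. Then $e^{z_j}$ is a product of $P$ factors $1/\PP_0(\omega_r\mid\Pi_{r-1})$, each of conditional mean at most $2^{S+1}$ under $\PP$. Hence $\Ex_\PP z_j^2\le C(PS)^2$.

For $\|v\|\le N^{-1/2}$, a null sample has $\Ex e^{s\ip{v}{\theta(X)}}\le e^{\|v\|^2}$. Jensen's inequality then gives $\ip{v}{m_{j,R}(\psi)}/\eta\le z_j+B\|v\|^2$. Taking $\|v\|=\sqrt{PS/B}$ yields $\Ex_\PP\|m_{j,R}(\psi)\|^2\le C\eta^2B\,PS$. Sum over the $p/B$ batches in \eqref{eq:trace}.
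\end{proof}

\subsection{The main induction}

\noindent{\bf Conventions:} We write $X\lesssim Y$ for $X\le(\log n)^CY$. Let $K=(\log n)^{C_1}$, where $C_1$ exceeds all the exponents hidden in $\lesssim$ below. None of those exponents depends on $K$.

An event holds {\em with overwhelming probability} (w.o.p.) if it fails with probability at most $\exp(-n^c)$. Every quantity that we bound w.o.p.\ and then integrate has second moment at most $\exp(C\log^2n)$. By Cauchy--Schwarz and Markov, such a bound passes to expectations, and w.o.p.\ to conditional expectations, with additive error $o(1)$.

Set
\[
V=nb^{-1/(d-1)}K^{-2},\qquad \lambda=1/\log n,\qquad \rho_i=2^{-i},\qquad \gamma_i=(1-3\lambda)^i .
\]
We only use $i\le\log_2n$, so $\gamma_i\ge c$. Let $i_*$ be the least index with $\rho_{i_*}\le1/(bK^2)$. Put $\rho_*=\rho_{i_*}$ and $\Gamma_*=\gamma_{i_*}\rho_*I$. Then
\begin{equation}\label{eq:facts}
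\beta V^{d-1}K^d\le1,\qquad KV/n\ge\rho_*\ge n^{-0.03},\qquad \rho_*^2V\ge n^{0.9},\qquad bn^{0.8}\le V/K .
\end{equation}

\noindent{\bf Conditioned laws:} Let $\mathsf G$ be the event
\[
\|x\|^2\le2n,\qquad \|A_R\|\le2\beta,\qquad \|\widehat A_R\|\le2\beta,\qquad \tr A_R\le V/K .
\]
From now on, $\QQ$ denotes $\PP$ conditioned on an event $\mathsf E\subseteq\mathsf G$ in the variables $(x,\Pi_R)$. Its {\em cost} is $\kappa=-\log\PP(\mathsf E)$. A {\em restriction} of $\QQ$ is obtained by conditioning further on such an event of $\QQ$-probability at least $1/n$. Expectations refer to the current conditioned law. \\

\noindent{\bf Noisy copies:} Fix a time $t$. A {\em channel} is a matrix $0\preceq\Gamma\preceq I$ that may depend on $\Pi_t$. Its output process is $h_s=s\Gamma^{1/2}x+W_s$, where $W$ is an independent Brownian motion. Thus $h_s/\sqrt s$ is distributed as the time-one output of $s\Gamma$. In the reference law $\Pref$, the variables $x\sim\mathcal N(0,I_n)$ and $\Pi_t\sim\PP_0$ are independent, and $h$ is generated from them in the same way. Define
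\[
F_t(\Gamma)=\KL\big(\text{law of }(\Pi_t,h_1)\text{ under }\QQ\ \big\|\ \text{law of }(\Pi_t,h_1)\text{ under }\Pref\big).
\]
By data processing, $F_t$ is monotone in $\Gamma$. Also $F_t(0)$ is the divergence of the law of $\Pi_t$ from $\PP_0$. We write $\mu_s=(I+s\Gamma)^{-1}\Gamma^{1/2}h_s$, which is the mean of $x$ given $(\Pi_t,h_s)$ under $\Pref$. \\

\noindent{\bf Flat laws:} Consider polynomials $f$ in the span of the Hermite polynomials of degree exactly $j$, with coefficients depending on $\Pi_t$, and with Gaussian norm $\|f\|_2\le1$. We call $\QQ$ {\em flat at time $t$} if, for all $1\le j\le3\log n$ and all such $f$,
\[
\QQ\big(|f(x)|>n^{0.195j}\big)\le\exp(-n^{1/30}).
\]
Mixtures of flat laws are flat. Take $f=\ip{\xi}{\theta(x)}$, with $\xi$ the direction of $\Ex[\theta(x)\mid\Pi_t]$. This shows that a flat law satisfies
\begin{equation}\label{eq:mean}
\beta\,\Ex\big\|\Ex[\theta(x)\mid\Pi_t]\big\|^2\le2\beta n^{0.39d}\le n^{-0.8}.
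\end{equation}

The proof alternates between two propositions, which are proved in Sections~\ref{sec:iso} and~\ref{sec:aniso}.

\begin{proposition}\label{prop:iso}
If $\QQ$ has cost at most $n^{1/22}$ and $F_t(\Gamma_*)\le\rho_*^2n$, then some restriction of $\QQ$ is flat at time $t$.
\end{proposition}

\begin{proposition}\label{prop:aniso}
Suppose that $\QQ$ has cost at most $n^{1/22}$, is flat at time $t$, and has $\|\theta(x)\|_{A_t}^2\le V$ almost surely. Then some restriction of $\QQ$ has $F_t(\Gamma_*)\le\rho_*^2n/K$.
\end{proposition}

The gain of a factor $K$ lets us move forward in time, using the next lemma.

\begin{lemma}\label{lem:chain}
Let $\mathbb S$ be any joint law of a variable $U$ and the transcript. Let $v$ and $Z$ be functions of $U$, with $\|v\|\le n^{2d}$. For $t'\le t$,
\[
\Ex\log\frac{\mathbb S(\Pi_t\mid Z,\Pi_{t'})}{\PP_0(\Pi_t\mid\Pi_{t'})}
\le\Ex\big\|\Ex[v\mid Z,\Pi_t]\big\|^2_{A_t-A_{t'}}
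+2\,\Ex\log\frac{\mathbb S(\Pi_t\mid U,\Pi_{t'})}{\PP_v(\Pi_t\mid\Pi_{t'})},
\]
where all expectations are under $\mathbb S$.
\end{lemma}

\begin{proof}
Condition on $(Z,\Pi_{r-1})$. Let $\bar v$ be the conditional mean of $v$. Let $q$ be the conditional law of $\omega_r$, and $q_U$ its law given $U$ as well. Let $\pi_v$ be its law under $\PP_v$. The variational formula for divergence gives
\[
\KL(q\|\pi_0)=\KL(q\|\pi_{\bar v})+\Ex_q\log\frac{\pi_{\bar v}}{\pi_0}
\le2\KL(q\|\pi_{\bar v})+\log\Ex_{\pi_{\bar v}}\frac{\pi_{\bar v}}{\pi_0}.
\]
Since $\pi_v$ is affine in $v$, joint convexity bounds $\KL(q\|\pi_{\bar v})$ by the conditional mean of $\KL(q_U\|\pi_v)$. The last term is at most $\|\bar v\|^2_{A_r-A_{r-1}}$. The matrix $A_r-A_{r-1}$ is a function of $\Pi_{r-1}$, so by Jensen's inequality we may replace $\bar v$ by $\Ex[v\mid Z,\Pi_t]$ in expectation. Now sum over $t'<r\le t$.
\end{proof}

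\begin{theorem}\label{thm:flat}
Every event $\mathsf E\subseteq\mathsf G$ with $\PP(\mathsf E)\ge1/n$ contains an event of cost at most $n^{1/22}$ whose conditioned law is flat at time $R$.
\end{theorem}

\begin{proof}
Let $\tau=\rho_*^{-2}\le4b^2K^4$ and $t_0=0$. For $1\le k\le\tau$, let $t_k$ be the largest $t\le R$ with $\|\theta(x)\|^2_{A_t}\le kV/\tau$. One message adds at most $1$ to this energy, so each interval $(t_{k-1},t_k]$ adds at most $V/\tau+1$.

Condition on $\mathsf E$, and then on the most likely value of $(t_1,\dots,t_\tau)$. These times are now deterministic. We will take at most $2\tau$ further restrictions, so the cost always satisfies
\[
\kappa\le\log n+\tau\log(R+1)+2\tau\log n\le n^{1/22}.
\]

Initially $F_{t_0}(\Gamma_*)\le\kappa\le\rho_*^2n/K$. Suppose that the current law has $F_{t_{k-1}}(\Gamma_*)\le\rho_*^2n/K$. Apply Lemma~\ref{lem:chain} with $U=(x,h_1)$, $Z=h_1$ and $v=\theta(x)$. The channel $\Gamma_*$ is deterministic, so $h_1$ is independent of the transcript given $x$, and the last term in the lemma is at most $2\kappa$. Therefore
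\[
F_{t_k}(\Gamma_*)\le\rho_*^2n/K+(\rho_*^2V+1)+2\kappa\le\rho_*^2n .
\]
Proposition~\ref{prop:iso} gives a restriction that is flat at time $t_k$. If $k<\tau$, Proposition~\ref{prop:aniso} gives a further restriction with $F_{t_k}(\Gamma_*)\le\rho_*^2n/K$, and we continue.

We end with a law that is flat at time $t_\tau$. By Lemma~\ref{lem:energy} below, w.o.p.\ the energy at that time is $\lesssim V/K$, and so it is less than $V-1$. By the definition of $t_\tau$, this forces $t_\tau=R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first check the claims about $\T$. With probability $1-o(1)$, we have $n/2\le\|x\|^2\le2n$ and $\sum x_i^4\le4n$. Given such an $x$, the mean of $\T$ is $p\eta\,x^{\otimes d}$ with the entries having a repeated index set to zero. Put $\sigma=p\eta\|x\|^d\ge c\sqrt{bnp}$. The zeroed entries have Frobenius norm at most $C\sigma/\sqrt n$.

For fixed unit vectors $v_j$, the variable $s\prod_j\ip{X}{v_j}$ is bounded by $n^{d/2}$. In both streams its variance is at most $C$, by Khintchine's inequality. Bernstein's inequality and a net show that, with probability $1-o(1)$, $\T$ is within $\nu=C\sqrt{np}$ of its mean in spectral norm. The null mean is zero. Taking the constant in $b=C/\eps^2$ large gives both claims.

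Now fix the random string of the algorithm, and apply Lemma~\ref{lem:reduce}. All estimates are uniform in this string. For a large enough exponent $C$ in the theorem,
\[
PS\le n^db^{-d/(d-1)}K^{-4}=V/(\beta K^2).
\]
So $\PP(\mathsf G)=1-o(1)$ by Markov's inequality.

Apply Theorem~\ref{thm:flat} repeatedly, removing from $\mathsf G$ the event that it produces, until less than $1/n$ of the mass is left. This takes finitely many steps. The union of the removed events has probability $1-o(1)$. Its conditioned law $\QQ$ is a mixture of flat laws, so it is flat at time $R$.

Flatness with $f(x)=\ip{\widehat u}{x}$ proves (a). For (b), use Lemma~\ref{lem:chain} with $U=x$ and $Z$ constant, together with \eqref{eq:mean}. This gives $F_R(0)\le2n^{-0.8}+2\kappa=o(1)$. Pinsker's inequality completes the proof, since $\QQ$ is within $o(1)$ of $\PP$.
\end{proof}

\subsection{Supporting lemmas}

For the rest of the paper, $t$ is fixed and we write $\Pi,A,F$ for $\Pi_t,A_t,F_t$. The first lemma is the key one. It bounds $F$ for a channel that is chosen after seeing $\Pi$.

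\begin{lemma}\label{lem:replica}
Let $\QQ$ have cost $\kappa$, and let the channel $\Gamma$ take at most $e^H$ values under $\QQ$. Put $\bar\theta=\Ex[\theta(x)\mid\Pi]$ and $\bar\theta^h=\Ex[\theta(x)\mid\Pi,h_1]$. For every integer $1\le M\le n^{1.4}$,
\[
F(\Gamma)\le2\,\Ex\|\bar\theta^h\|_A^2+4\kappa+4(M-1)\beta\,\Ex\|\bar\theta\|^2+2(H+1)/M .
\]
\end{lemma}

\begin{proof}
Draw $\Pi$ from $\QQ$, and then draw $M$ conditionally independent copies $(x^i,h^i)$ of $(x,h_1)$. Call this law $\mathbb S$. Write $\mathbf x=(x^i)$, $\mathbf h=(h^i)$, $\theta^i=\theta(x^i)$ and $v=\sum_i\theta^i$. Then $\|v\|\le n^{2d}$. Let $\phi$ be the standard Gaussian density, and put $m=\beta\,\Ex\|\bar\theta\|^2$.

We first compare $\mathbb S$ with the experiment in which all $M$ copies are planted together. We have
\[
\log\frac{\mathbb S(\mathbf x,\Pi)}{\phi(\mathbf x)\PP_v(\Pi)}
=\sum_i\log\frac{\QQ(x^i,\Pi)}{\PP(x^i,\Pi)}-(M-1)\log\frac{\QQ(\Pi)}{\PP_0(\Pi)}
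+\sum_{r\le t}\log\frac{\prod_i(1+\ip{\theta^i}{\delta_r})}{1+\ip v{\delta_r}} .
\]
The first term on the right is at most $M\kappa$, and the second has nonpositive mean. By Taylor expansion, the third is $\sum_{i<j}(\theta^i)^T\widehat A_t\theta^j+o(1)$. By conditional independence and $\|\widehat A_t\|\le2\beta$, the mean of the left side is at most
\[
\mathcal D:=M\kappa+M(M-1)m+1 .
\]
Since $\Gamma$ is a function of $\Pi$, conditioning on it adds its entropy, which is at most $H$. Thus
\begin{equation}\label{eq:advice}
\Ex\log\frac{\mathbb S(\mathbf x\mid\Gamma)}{\phi(\mathbf x)}+\Ex\log\frac{\mathbb S(\Pi\mid\mathbf x,\Gamma)}{\PP_v(\Pi)}\le\mathcal D+H ,
\end{equation}
and both terms are nonnegative.

Let $\phi_\Gamma$ be the density of $\mathbf h$ when $\mathbf x$ has density $\phi$. By data processing, the first term of \eqref{eq:advice} bounds the mean of $\log(\mathbb S(\mathbf h\mid\Gamma)/\phi_\Gamma(\mathbf h))$. Now apply Lemma~\ref{lem:chain} with $t'=0$, $U=(\mathbf x,\Gamma,\mathbf h)$ and $Z=(\Gamma,\mathbf h)$. Given $(\mathbf x,\Gamma)$, the variable $\mathbf h$ is independent of $\Pi$, so the last term of that lemma is twice the second term of \eqref{eq:advice}. Adding the two bounds,
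\[
\Ex\log\frac{\mathbb S(\Pi,\mathbf h\mid\Gamma)}{\PP_0(\Pi)\phi_\Gamma(\mathbf h)}
\le\Ex\big\|\Ex[v\mid\Pi,\mathbf h]\big\|_A^2+2(\mathcal D+H).
\]
The left side equals the entropy of $\Gamma$, plus $F(0)$, plus $M(F(\Gamma)-F(0))$. By conditional independence, the first term on the right is at most $M\,\Ex\|\bar\theta^h\|_A^2+2M(M-1)m$. Finally, Lemma~\ref{lem:chain} with $U=x$ and $Z$ constant, followed by Jensen's inequality, gives $F(0)\le\Ex\|\bar\theta^h\|_A^2+2\kappa$. Divide by $M$ and combine.
\end{proof}

The next lemma turns a bound on $F$ into bounds that hold w.o.p.

\begin{lemma}\label{lem:tail}
Suppose that $F(\Gamma)\le\Lambda$ and $\Lambda\ge n^{1/20}$. After conditioning $\QQ$ on an event in $(x,\Pi)$ of probability at least $1/2$, the following hold.
\begin{itemize}
\item[(a)] Fix $s\le1-2\lambda$. Let $j=1$, or let $j\le d$ if $\Gamma$ is a multiple of $I$. Then w.o.p.
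\[
\big\|\Ex[\theta_j(\Gamma^{1/2}(x-\mu_s))\mid\Pi,h_s]\big\|^2\lesssim\Lambda^j .
\]
\item[(b)] If $\Lambda=n^{1/20}$ and $\Gamma=\rho I$ with $\rho\ge cn^{-1/3}$, then the new law is flat at time $t$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $L$ be the density of $(\Pi,h_1)$ under $\QQ$ with respect to $\Pref$. It is also the density of $(\Pi,(h_s)_{s\le1})$, because the bridge $h_s-sh_1$ is independent of $(x,\Pi,h_1)$. Let $\mathsf H=\{L\le e^{8\Lambda}\}$. Since $\Ex(\log L)_+\le\Lambda+1$, we have $\QQ(\mathsf H)\ge3/4$. So the event $\{\QQ(\mathsf H\mid x,\Pi)\ge1/2\}$ has probability at least $1/2$. Let $\QQ'$ be $\QQ$ conditioned on it.

Let $\mathsf O$ be any event determined by $\Pi$ and $(h_s)_{s\le1-\lambda}$. Given $(x,\Pi)$, apply Lemma~\ref{lem:rhc} with $q=\lambda/2$ to the conditional probability of $\mathsf O$ given $W_{1-\lambda}$ and to the indicator of $\mathsf H$. On the conditioning event, this gives
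\[
\QQ(\mathsf O\mid x,\Pi)\le2\,\QQ(\mathsf O\cap\mathsf H\mid x,\Pi)^{\lambda/2}.
\]
Average, using concavity and $\QQ(\mathsf O\cap\mathsf H)\le e^{8\Lambda}\Pref(\mathsf O)$. We obtain
\begin{equation}\label{eq:transfer}
\Pref(\mathsf O)\le e^{-9\Lambda}\quad\Longrightarrow\quad\QQ'(\mathsf O)\le4e^{-\lambda\Lambda/2}.
\end{equation}

(a) Put
\[
y=\lambda^{-1/2}(h_{s+\lambda}-h_s-\lambda\Gamma^{1/2}\mu_s)=\sqrt\lambda\,\Gamma^{1/2}(x-\mu_s)+g .
\]
Here $g$ is standard Gaussian and independent of $(x,\Pi,h_s)$. Under $\Pref$, given $(\Pi,h_s)$, the vector $y$ is centered Gaussian with covariance at most $2I$. This covariance is a multiple of $I$ if $\Gamma$ is.

For any unit vector $\xi=\xi(\Pi,h_s)$, Lemma~\ref{lem:hc} and \eqref{eq:transfer} give $|\ip{\xi}{\theta_j(y)}|\le(C\Lambda)^{j/2}$ w.o.p.\ under $\QQ'$. By multilinearity, averaging $\theta_j(y)$ over $g$ gives $\lambda^{j/2}\theta_j(\Gamma^{1/2}(x-\mu_s))$. Take the conditional expectation given $(\Pi,h_s)$, with $\xi$ the direction of the vector to be bounded.

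(b) Normalize $h_{1-\lambda}$ as $y=\sqrt\varrho\,x+\sqrt{1-\varrho}\,g$, where $\varrho\ge\rho/3$. Let $f$ be as in the definition of flatness. By Mehler's formula, $f(x)=\varrho^{-j/2}\Ex[f(y)\mid x,\Pi]$. By Lemma~\ref{lem:hc} and \eqref{eq:transfer}, we have $|f(y)|\le(C\Lambda)^{j/2}$ outside $\QQ'$-probability $4e^{-\lambda\Lambda/2}$. Also $\Ex f(y)^2\le n^{Cj}$, since $\|x\|^2\le2n$. Hence
\[
|f(x)|\le2(C\Lambda/\varrho)^{j/2}\le n^{0.195j}
\]
outside probability $n^{Cj}e^{-\lambda\Lambda/4}\le\exp(-n^{1/30})$.
\end{proof}

Under a flat law, the vector $x$ cannot be aligned with any operator computed from $\Pi$.

\begin{lemma}\label{lem:leg}
Let $\QQ$ be flat at time $t$. Let $\mathbf B\succeq0$ be an operator on $\R^m\otimes\R^n$ depending on $\Pi$, where $m\le n^{d-1}$. Let $\tr_2\mathbf B$ be its partial trace over $\R^n$. Then w.o.p., for all $\xi\in\R^m$,
\[
\|\xi\otimes x\|^2_{\mathbf B}\lesssim\|\xi\|^2_{\tr_2\mathbf B}+n^{0.8}\|\mathbf B\|\,\|\xi\|^2 .
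\]
The same holds with $x$ replaced by $Lx+L'g$, where $g$ is an independent standard Gaussian vector and $L,L'$ depend on $\Pi$ and have norm at most $1$.
\end{lemma}

\begin{proof}
Assume $\mathbf B\ne0$. Let $\Delta=\tr_2\mathbf B+n^{0.8}\|\mathbf B\|I$ and $Y_i=\mathbf B^{1/2}(\Delta^{-1/2}\otimes e_i)$. We must show that $Y(x)=\sum x_iY_i$ has norm $\lesssim1$. We have $\sum Y_i^TY_i\preceq I$ and $\sum Y_iY_i^T\preceq n^{-0.8}I$. By Cauchy--Schwarz, $\|\sum Y_i\otimes Y_i\|\le n^{-0.4}$.

Let $q=\lceil\log n\rceil$ and $f(x)=\tr(Y(x)^TY(x))^q$. The derivative $\nabla^jf(x)$ is a sum of at most $(2q)^j$ tensors. Each is obtained by replacing $j$ of the $2q$ factors in the trace by $Y_{i_1},\dots,Y_{i_j}$ or their transposes.

The squared Frobenius norm of such a tensor is a trace over $\R^m\otimes\R^m$. That trace has $j$ factors $\sum Y_i\otimes Y_i$ and $2q-j$ factors $Y(x)\otimes Y(x)$, up to transposes. Therefore
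\[
\|\nabla^jf(x)\|_F\le m\,(2q\,n^{-0.2})^j\,\|Y(x)\|^{2q-j}.
\]
The degree-$j$ Hermite component of $f$ has norm $\|\Ex_g\nabla^jf(g)\|_F/\sqrt{j!}$. By Lemma~\ref{lem:nck}, this is at most $3n^{2d}(2q)^q(2q\,n^{-0.2})^j$. Apply flatness to each component. W.o.p.,
\[
\|Y(x)\|^{2q}\le f(x)\le3n^{2d}(2q)^q\sum_{j=0}^{2q}(2q\,n^{-0.005})^j\le6n^{2d}(2q)^q ,
\]
so $\|Y(x)\|^2\le C\log n$.

The same argument applies to $g$, which satisfies the flatness bound by Lemma~\ref{lem:hc}. Conjugating $\mathbf B$ by $I\otimes L$ increases neither its norm nor its partial trace. The last claim now follows from the triangle inequality.
\end{proof}

Let $\mathbf A_d=\Psi^TA\Psi$, and let $\mathbf A_k$ be its partial trace over the last $d-k$ factors. On $\mathsf G$, we have $\|\mathbf A_k\|\le2\beta n^{d-k}$ and $\mathbf A_0\le V/K$. The $n\times n$ matrix $\mathbf A_1$ records how heavily each direction has been measured. Round its entries to multiples of $n^{-2}$ and add $(2V/n)I$. The resulting matrix $D$ satisfies
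\begin{equation}\label{eq:D}
D\succeq\mathbf A_1+(V/n)I,\qquad \tr D\le3V,\qquad D\text{ takes at most }n^{Cn^2}\text{ values}.
\end{equation}

\begin{lemma}\label{lem:energy}
Let $\QQ$ be flat at time $t$, and let $y_1,\dots,y_d$ be vectors of the form $Lx+L'g$ in Lemma~\ref{lem:leg}. Then w.o.p.
\[
\|\theta(y_1,\dots,y_d)\|_A^2\lesssim V/K,\qquad\text{and}\qquad
\|\theta(\xi,y_2,\dots,y_d)\|_A^2\lesssim\|\xi\|_D^2\quad\text{for all }\xi\in\R^n .
\]
\end{lemma}

\begin{proof}
W.o.p.\ $\|y_k\|^2\le Cn$. Apply Lemma~\ref{lem:leg} to $\mathbf A_k$ and $y_k$, for $k=d,\dots,2$ in turn. Step $k$ replaces $\mathbf A_k$ by $\mathbf A_{k-1}$, with an error of order
\[
n^{0.8}\cdot\beta n^{d-k}\cdot n^{k-2}\|\xi\|^2=bn^{-0.2}\|\xi\|^2 .
\]
So $\|\theta(\xi,y_2,\dots,y_d)\|_A^2\lesssim\|\xi\|^2_{\mathbf A_1}+bn^{-0.2}\|\xi\|^2$. By \eqref{eq:facts} and \eqref{eq:D}, this gives the second claim. One more step, with $\xi=y_1$, gives the bound $\mathbf A_0+bn^{0.8}\le2V/K$.
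\end{proof}

The last lemma says that, given a noisy copy, conditional moments nearly factorize.

\begin{lemma}\label{lem:pin}
If $\Gamma\succeq c\rho_*I$, there is a deterministic $s\in[1-3\lambda,1-2\lambda]$ such that, for all $k\le d$,
\[
\Ex\big\|\Ex[x^{\otimes k}\mid\Pi,h_s]-\Ex[x\mid\Pi,h_s]^{\otimes k}\big\|_F^2\le n^{k-0.9}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:filter} conditionally on $\Pi$. By the It\^o isometry,
\[
c\rho_*\int_0^1\Ex\|\Cov(x^{\otimes k},x\mid\Pi,h_s)\|_F^2\,ds\le(2n)^k .
\]
So for some $s$ in the interval, the integrands for all $k<d$ are at most $Cn^k/(\lambda\rho_*)\le n^{k+0.05}$. Under any law, $\Ex x^{\otimes(k+1)}=\Ex x^{\otimes k}\otimes\Ex x+\Cov(x^{\otimes k},x)$. Use this for the conditional law and induct on $k$.
\end{proof}

\subsection{Isotropic channels}\label{sec:iso}

\begin{proof}[Proof of Proposition~\ref{prop:iso}]
For $i\ge i_*$, put $\Gamma_i=\gamma_i\rho_iI$. Let $i'$ be the least index with $\rho_{i'}\le n^{-1/3}$. Suppose that $i_*\le i\le i'$ and that the current law has $F(\Gamma_i)\le\rho_i^2n$. For $i=i_*$ this is the hypothesis.

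Condition as in Lemma~\ref{lem:tail}, with $\Lambda=\rho_i^2n$, and take $s=1-2\lambda$. W.o.p., we have $\|\mu_s\|^2\le C\rho_in$ and
\[
\big\|\Ex[\theta_j(x-\mu_s)\mid\Pi,h_s]\big\|^2\lesssim(\rho_in)^j\qquad(1\le j\le d).
\]
Expand $\theta(x)$ using $x=\mu_s+(x-\mu_s)$. Only entries with distinct indices occur, so $\|\Ex[\theta(x)\mid\Pi,h_s]\|^2\lesssim(\rho_in)^d$ w.o.p. Lemma~\ref{lem:replica}, with $M=1$ and $H=0$, now gives
\[
F(\Gamma_{i+1})\le F(s\Gamma_i)\lesssim\beta(\rho_in)^d+n^{1/22}\le b\rho_i^3n+n^{1/22}.
\]
If $i<i'$, this implies $F(\Gamma_{i+1})\le\rho_{i+1}^2n$, because $b\rho_i\le K^{-2}$ and $\rho_i^2n\ge n^{1/3}$. So we can continue.

At $i=i'$ we get $F(\Gamma_{i'+1})\lesssim b+n^{1/22}$, and hence $F(\Gamma_{i'+1})\le n^{1/20}$. Lemma~\ref{lem:tail}(b) yields a flat law. We have conditioned at most $\log_2n$ times, each time on an event of probability at least $1/2$, so this law is a restriction of $\QQ$.
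\end{proof}

\subsection{Channels adapted to the algorithm}\label{sec:aniso}

\begin{proof}[Proof of Proposition~\ref{prop:aniso}]
For $0\le i\le i_*$, put
\[
\Gamma_i=\gamma_i\min(KD,\rho_i),
\]
where the minimum is applied to the eigenvalues. Then $\Gamma_i\succeq c\rho_*I$ and $\Gamma_{i+1}\preceq(1-3\lambda)\Gamma_i$. By \eqref{eq:facts} and \eqref{eq:D}, we have $\Gamma_{i_*}=\Gamma_*$.

We show that, after conditioning $i$ times on events of probability at least $1/2$,
\begin{equation}\label{eq:ind}
F(\Gamma_i)\le K\rho_i^2V .
\end{equation}
The case $i=i_*$ proves the proposition, since $KV\le n/K$. All the laws that arise are restrictions of $\QQ$, so the w.o.p.\ conclusions of flatness remain valid for them. This includes Lemmas~\ref{lem:leg} and~\ref{lem:energy}, and the bound \eqref{eq:mean}.

For $i=0$, data processing bounds $F(\Gamma_0)$ by the divergence of $(x,\Pi)$ from $\Pref$. By Lemma~\ref{lem:chain} with $U=Z=x$, this is at most $V+3\kappa\le KV$.

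Assume \eqref{eq:ind} for some $i<i_*$, and write $\rho=\rho_i$. Condition as in Lemma~\ref{lem:tail}, with $\Lambda=K\rho^2V$. For the new law, choose $s$ by Lemma~\ref{lem:pin}. A bar now denotes conditional expectation given $(\Pi,h_s)$.

Let $J$ be the projection onto the eigenvectors of $KD$ with eigenvalue less than $\rho$. These are the lightly measured directions. Split $x$ as
\[
x=\mu+e_\lo+e_\hi,\qquad \mu=\mu_s,\quad e_\lo=J(x-\mu),\quad e_\hi=(I-J)(x-\mu).
\]
With $\Sigma=s\Gamma_i(I+s\Gamma_i)^{-1}$ and $g=W_s/\sqrt s$, we have $\mu=\Sigma x+(\Sigma-\Sigma^2)^{1/2}g$. So $\mu/\sqrt\rho$, $e_\lo$ and $e_\hi$ all have the form required in Lemma~\ref{lem:energy}.

The channel $\Gamma_i$ equals $\gamma_iKD$ on the range of $J$, and $\gamma_i\rho I$ on its complement. Also $\tr\Sigma\le3KV$. Lemma~\ref{lem:tail}(a), and Lemma~\ref{lem:leg} with $m=1$, therefore give w.o.p.
\begin{equation}\label{eq:three}
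\|\bar e_\lo\|_D^2\lesssim\rho^2V,\qquad \|\bar e_\hi\|^2\lesssim K\rho V,\qquad \|\mu\|^2\lesssim KV .
\end{equation}

Given $(\Pi,h_s)$, each of the three pieces is an affine function of $x$. Its linear part has norm at most $1$, and w.o.p.\ its constant part has length at most $C\sqrt n$. So for any pieces $y_1,\dots,y_k$, Lemma~\ref{lem:pin} gives
\begin{equation}\label{eq:factor}
\Ex\big\|\overline{y_1\otimes\dots\otimes y_k}-\bar y_1\otimes\dots\otimes\bar y_k\big\|_F^2\le Cn^{k-0.9}.
\end{equation}

Expand $\overline{\theta(x)}$ into $3^d$ terms $\overline{\theta(y_1,\dots,y_d)}$. We claim that each has expected squared $A$-norm $\lesssim\rho^2V$. Each use of \eqref{eq:factor} below adds an error of at most $C\beta n^{d-0.9}=Cbn^{0.1}\le\rho^2V$. There are three cases.
\begin{itemize}
\item {\it At least two arguments equal $\mu$.} By Jensen's inequality and the first bound of Lemma~\ref{lem:energy}, the term is $\lesssim\rho^2V/K$.

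\item {\it Some argument, say $y_1$, equals $e_\lo$.} Using \eqref{eq:factor} for $k=d$ and $k=d-1$, we may replace the term by the conditional expectation of $\theta(\bar e_\lo,y_2,\dots,y_d)$. By Jensen's inequality, the second bound of Lemma~\ref{lem:energy}, and \eqref{eq:three}, it is $\lesssim\rho^2V$.

\item {\it All other terms.} At least $d-1\ge2$ arguments equal $e_\hi$, and any remaining one equals $\mu$. By \eqref{eq:factor}, we may replace the term by $\theta(\bar y_1,\dots,\bar y_d)$. By $\|A\|\le2\beta$, \eqref{eq:three} and \eqref{eq:facts}, it is
\[
\lesssim\beta\,(K\rho V)^2(KV)^{d-2}=(\beta V^{d-1}K^d)\,\rho^2V\le\rho^2V .
\]
This is the step that determines the threshold $V\approx\beta^{-1/(d-1)}$.
\end{itemize}

Finally, apply Lemma~\ref{lem:replica} to the channel $s\Gamma_i$, with $M=\lfloor n^{1.4}\rfloor$ and $H=Cn^2\log n$. By \eqref{eq:mean} and \eqref{eq:facts},
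\[
F(\Gamma_{i+1})\le F(s\Gamma_i)\lesssim\rho^2V+n^{1/22}+n^{0.6}\lesssim\rho^2V .
\]
By the choice of $K$, this implies $F(\Gamma_{i+1})\le K\rho^2V/4=K\rho_{i+1}^2V$, which is \eqref{eq:ind} for $i+1$.
\end{proof}

\end{document}
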